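# The Radius of Robust Feasibility on Hadamard Manifolds: An Exact Formula under Holonomy-Invariant Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wang expressed the radius of robust feasibility of a convex program in $\mathbb R^n$ as the least value of a Minkowski functional over an epigraphical set. We extend their formula to geodesically convex programs on an arbitrary Hadamard manifold, with Busemann functions as perturbations. The compact convex uncertainty sets contain the origin in their interiors and may vary with the constraint. They are assumed to be holonomy invariant, which is automatic in $\mathbb R^n$. For a common set without invariance, we give an exact formula using $n+1$ perturbations. On products of Euclidean spaces, symmetric spaces of noncompact type and Hadamard manifolds with a negative upper curvature bound, invariance is necessary and sufficient for the Li–Wang formula to hold for all programs and all rescalings of the right-hand-side uncertainty. On every non-flat Hadamard manifold, that formula can fail by an arbitrarily large factor for non-invariant ellipsoids.

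*2020 Mathematics Subject Classification.* 90C17, 90C25, 53C20

*Keywords.* Radius of robust feasibility; Geodesically convex program; Busemann function; Holonomy group

## 1. Introduction

Robust optimization requires a decision to satisfy the constraints for all data in an uncertainty set [1]. If this set is too large, no such decision exists. The radius of robust feasibility is the scale at which this happens.

Goberna et al. calculated the radius under ball uncertainty for linear semi-infinite programs [2] and for classes of convex programs [3]. Chuong and Jeyakumar [4] allowed a general compact convex uncertainty set in linear programs, and Li and Wang [5, Theorem 3.1] extended the resulting formula to convex programs with affine perturbations. Chen et al. [6] obtained further bounds and formulas for convex inequality systems. Later work treats mixed-integer linear programs with constraint-dependent sets [7] and conic programs [8, 9]; see the survey [10]. In all these formulas the constraint functions are convex with respect to a linear structure.

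Many programs, such as those arising in operator scaling, are convex only along the geodesics of a Hadamard manifold. There, Busemann functions take the place of linear functions, and they lead to the conjugates of Hirai [11] and Bento et al. [12]; see also [13]. The Euclidean argument for the radius does not carry over. Sums of Busemann functions need not be Busemann functions, and the corresponding subdifferential sum rule fails [14]. Moreover, the constraints are no longer concave in the uncertain data, and the epigraphical set need not be convex. To our knowledge, no formula for the radius has been given in this setting.

The purpose of this paper is to extend [5, Theorem 3.1] to Hadamard manifolds and to examine the limits of the extension. Theorem 3.1 proves the formula on every Hadamard manifold for holonomy-invariant uncertainty sets. It needs no smoothness of the constraints and no constraint qualification. Since $\mathbb R^n$ has trivial holonomy, it contains the theorem of Li and Wang in full. It also gives a formula with $n+1$ perturbations for a common set that is not invariant. Theorem 3.6 characterizes invariance by the validity of the Li–Wang formula under all rescalings of the right-hand-side uncertainty. It applies to products of Euclidean spaces, symmetric spaces of noncompact type and manifolds with a negative upper curvature bound. Theorem 3.7 shows that invariance cannot simply be dropped on any non-flat Hadamard manifold, even at the cost of a constant factor.

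The idea of using holonomy invariance in duality comes from Hirai [15], who applied it to a different problem, the minimization of a function of the gradient. Our main step is to show that, under this invariance, the worst-case perturbations at any point form a convex set on which the Busemann gradient is linear.

Section 2 sets up the model and proves the auxiliary results. Section 3 contains the formulas, the converse results and two examples.

## 2. Preliminaries

Let $M$ be an $n$-dimensional Hadamard manifold, that is, a complete simply connected Riemannian manifold of nonpositive sectional curvature. Its distance is denoted by $d$. Convexity on $M$ always means geodesic convexity. Real-valued convex functions on $M$ are continuous and have a subgradient at each point.

Fix $o\in M$ and put $V:=T_oM$ and $\exp:=\exp_o$. Let $P_x:V\to T_xM$ be parallel transport along the geodesic from $o$ to $x$. The holonomy group $H$ is the group of orthogonal maps of $V$ given by parallel transport along loops at $o$.

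For $a\in V$, the Busemann function with slope $a$ is
$$B_a(x):=\|a\|\lim_{t\to\infty}\big(d(x,\exp(-ta))-t\|a\|\big).$$
If $M=\mathbb R^n$ and $o=0$, then $B_a(x)=a^\top x$. We use the following standard facts [16, 17, 18].

**(B1)** $B_a$ is convex and $C^2$, with $B_a(o)=0$, $\nabla B_a(o)=a$ and $B_{ta}=tB_a$ for $t\ge0$. The map $(a,x)\mapsto B_a(x)$ is continuous.

**(B2)** $\nabla B_a(x)=-\lim_{t\to\infty}t^{-1}\exp_x^{-1}(\exp(-ta))$. For each $x$, the map $a\mapsto\nabla B_a(x)$ is a norm-preserving homeomorphism of $V$ onto $T_xM$. The integral curves of $\nabla B_a$ are complete geodesics.

As in [5], an *uncertainty set* is a compact convex set $Z\subset V\times\mathbb R$ with $0\in\operatorname{int}Z$. Its Minkowski functional and its worst-case function are
$$\phi_Z(z):=\inf\{t>0:z\in tZ\},\qquad w_Z(x):=\max_{(a,b)\in Z}\{B_a(x)-b\}.$$
The function $w_Z$ is convex and positive, and
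$$B_a(x)-b\le\phi_Z(a,b)\,w_Z(x)\qquad\text{for all }(a,b)\in V\times\mathbb R,\ x\in M.\tag{1}$$

Let $X\subset M$ be nonempty, closed and convex. For $j\in J:=\{1,\dots,q\}$, let $h_j:M\to\mathbb R$ be convex and let $Z_j$ be an uncertainty set. For $\alpha\ge0$ and an objective $\bar f$, consider the robust program
$$(\mathrm{RP}_\alpha)\qquad\min_{x\in X}\ \bar f(x)\quad\text{s.t.}\quad h_j(x)+B_{a_j}(x)-b_j\le0,\ \ \forall(a_j,b_j)\in\alpha Z_j,\ j\in J.$$
Its constraints can be written as $h_j+\alpha w_{Z_j}\le0$, $j\in J$. The model of [5] is the case $X=M=\mathbb R^n$, $Z_j=Z$ and $h_j(x)=\bar g_j(x)+\bar a_j^\top x-\bar b_j$.

**Definition 2.1.** If $(\mathrm{RP}_0)$ is feasible, the *radius of robust feasibility* is
$$\rho:=\sup\{\alpha\ge0:(\mathrm{RP}_\alpha)\text{ is feasible}\}.$$

We use the conjugate of [11], taken relative to $X$:
$$h^*(y):=\sup_{x\in X}\{-B_{-y}(x)-h(x)\},\qquad y\in V.$$
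Let $\Delta$ be the unit simplex of $\mathbb R^q$. For $\lambda\in\Delta$, put $h_\lambda:=\sum_j\lambda_jh_j$ and $Z_\lambda:=\sum_j\lambda_jZ_j$.

**Definition 2.2.** The *epigraphical set* of the nominal constraints is $E:=\bigcup_{\lambda\in\Delta}\operatorname{epi}h_\lambda^*$. For an uncertainty set $Z$, put
$$\theta(Z):=\min_{(y,s)\in E}\phi_Z(-y,-s).$$

By definition,
$$(-a,-b)\in\operatorname{epi}h_\lambda^*\iff h_\lambda+B_a-b\ge0\ \text{ on }X.\tag{2}$$
This condition is closed in $(\lambda,a,b)$, so $\operatorname{epi}h_\lambda^*$ and $E$ are closed. If $u$ is a subgradient of $h_\lambda$ at $o$, then $o$ minimizes $h_\lambda+B_{-u}$, so these sets are nonempty. Hence the minimum defining $\theta(Z)$ exists.

Increasing $b$ only relaxes a constraint, so we formulate invariance in terms of the closed convex set $Z^\uparrow:=Z+\{0\}\times\mathbb R_+$.

**Definition 2.3.** An uncertainty set $Z$ is *holonomy invariant*, or simply *invariant*, if $(ka,b)\in Z^\uparrow$ for all $(a,b)\in Z$ and $k\in H$.

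In $\mathbb R^n$ every uncertainty set is invariant. On any $M$, a set that depends on $a$ only through $\|a\|$ is invariant. If all $Z_j$ are invariant uncertainty sets, then so is $Z_\lambda$.

We recall a special case of Fan's minimax theorem.

**Lemma 2.4.** [19, Theorem 2] *Let $\mathcal K$ be a nonempty compact convex set in a Hausdorff topological vector space. Let $\Phi:\mathcal K\times X\to\mathbb R$ be continuous and affine in its first variable and convex in its second. Then $\max_{\mathcal K}\inf_X\Phi=\inf_X\max_{\mathcal K}\Phi$.*

The first assertion of the next lemma is essentially [15, Proposition 3.4], where it is derived from Berger's holonomy theorem. We give a direct proof. On symmetric spaces, the upper bound in (3) goes back to Kostant [20].

**Lemma 2.5.** *For all $a\in V$ and $x\in M$, we have $P_x^{-1}\nabla B_a(x)\in\operatorname{cl}(Ha)$. Consequently,*
$$\langle a,v\rangle\le B_a(\exp v)\le m(a,v):=\sup_{k\in H}\langle ka,v\rangle\qquad\text{for all }v\in V.\tag{3}$$

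*Proof.* Let $F:V\to\mathbb R$ be $H$-invariant and $1$-Lipschitz. Extend it to $TM$ by $F(u):=F(P_x^{-1}u)$ for $u\in T_xM$. The extension is preserved by parallel transport along every curve. Fix $p\in M$ and put $U(x):=-\exp_x^{-1}p$. We claim that $F\circ U$ is $1$-Lipschitz on $M$.

Convolution on $V$ with a radial mollifier preserves both assumptions on $F$ and approximates $F$ uniformly. We may therefore assume that $F$ is smooth. For a smooth curve $x(s)$, put
$$c(s,t):=\exp_p\big(t\exp_p^{-1}x(s)\big),\qquad T:=\partial_tc,\qquad S:=\partial_sc.$$
Let $N(s,t)$ be the gradient at $T(s,t)$ of the restriction of $F$ to $T_{c(s,t)}M$. Then $\|N\|\le1$, and both $T$ and $N$ are parallel along $t\mapsto c(s,t)$. Also $F(T(s,t))=F(U(x(s)))$ for all $t$. Thus
$$\frac{d}{ds}F(U(x(s)))=\langle N,D_sT\rangle=\langle N,D_tS\rangle=\partial_t\langle N,S\rangle.$$
Integrate over $t\in[0,1]$ and use $S(s,0)=0$. The left side equals $\langle N(s,1),x'(s)\rangle$, which proves the claim.

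Now take $r>0$, $p=\exp(-ra)$ and $F=\operatorname{dist}(\cdot,rHa)$. Since $U(o)=ra$, the claim gives
$$\operatorname{dist}\big(r^{-1}P_x^{-1}U(x),Ha\big)\le d(o,x)/r.$$
Letting $r\to\infty$ and using (B2), we obtain the first assertion. Integrating $\nabla B_a$ along $t\mapsto\exp(tv)$ gives the upper bound in (3). The lower bound follows from (B1). □

Although $B_a(x)$ is in general nonlinear in $a$, it behaves linearly on the worst-case points of an invariant set.

**Lemma 2.6.** *Let $Z$ be invariant and let $x=\exp v$. Then*
$$w_Z(x)=\max_{(a,b)\in Z}\{\langle a,v\rangle-b\}.\tag{4}$$
*The set $A_Z(x):=\{(a,b)\in Z:B_a(x)-b=w_Z(x)\}$ is the set of maximizers in (4), and so is convex. Moreover, $\nabla B_a(x)=P_xa$ for every $(a,b)\in A_Z(x)$.*

*Proof.* Let $\sigma$ be the right side of (4) and let $\gamma(t):=\exp(tv)$. Given $(a,b)\in Z$, put $a_t:=P_{\gamma(t)}^{-1}\nabla B_a(\gamma(t))$. Lemma 2.5 and the closedness of $Z^\uparrow$ give $(a_t,b)\in Z^\uparrow$. Hence $\langle a_t,v\rangle-b\le\sigma$, and
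$$\langle a,v\rangle-b\le B_a(x)-b=\int_0^1\big(\langle a_t,v\rangle-b\big)\,dt\le\sigma.$$
This proves (4) and shows that each maximizer in (4) lies in $A_Z(x)$.

Conversely, let $(a,b)\in A_Z(x)$. The continuous integrand is then identically $\sigma$. Taking $t=0$ shows that $(a,b)$ is a maximizer in (4). Differentiating in $t$ gives $\operatorname{Hess}B_a(\dot\gamma,\dot\gamma)=0$. Since the Hessian is positive semidefinite, $\operatorname{Hess}B_a(\dot\gamma,\cdot)=0$. Thus $\nabla B_a$ is parallel along $\gamma|_{[0,1]}$, and $\nabla B_a(x)=P_xa$. □

The following sandwich lemma replaces the Farkas-type lemma used in [5].

**Lemma 2.7.** *Let $f:M\to\mathbb R$ be convex, and let $Z$ be an uncertainty set with $f+w_Z\ge0$ on $X$.*

**(i)** *There are $(a_i,b_i)\in Z$ and $\mu_i\ge0$, $i=0,\dots,n$, with $\sum_i\mu_i=1$ and $f+\sum_i\mu_i(B_{a_i}-b_i)\ge0$ on $X$.*

**(ii)** *If $Z$ is invariant, there is $(a,b)\in Z$ with $f+B_a-b\ge0$ on $X$.*

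*Proof.* It suffices to treat compact $X$. Indeed, in the general case we intersect $X$ with closed balls of radius $1,2,\dots$ about one of its points and pass to a convergent subsequence of the resulting points of $Z$ and weights. By (B1), the inequality holds in the limit at each $x\in X$.

Let $\bar x$ minimize $f+w_Z$ on $X$, with value $c\ge0$. Apply Lemma 2.4 to the weak-star compact set of Borel probability measures on $Z$. It gives a measure $\nu$ such that
$$f+G\ge c\ \text{ on }X,\qquad\text{where }G(x):=\int_Z(B_a(x)-b)\,d\nu(a,b).$$
Since $G\le w_Z$, we have $G(\bar x)=w_Z(\bar x)$. Therefore $\bar x$ minimizes $f+G$ on $X$, and $\nu$ is concentrated on the compact set $A_Z(\bar x)$.

By dominated convergence, the directional derivatives of $G$ at $\bar x$ are given by $\langle g,\cdot\rangle$, where $g:=\int\nabla B_a(\bar x)\,d\nu$. By (B2) and Carathéodory's theorem in $T_{\bar x}M$, there is a convex combination
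$$g=\sum_{i=0}^n\mu_i\nabla B_{a_i}(\bar x),\qquad(a_i,b_i)\in A_Z(\bar x).$$

Let $\widetilde G$ be any differentiable convex function with
$$\widetilde G(\bar x)=w_Z(\bar x),\qquad\nabla\widetilde G(\bar x)=g.\tag{5}$$
Along the geodesic from $\bar x$ to any $x\in X$, the functions $f+\widetilde G$ and $f+G$ have the same right derivative at $\bar x$. This derivative is nonnegative, so convexity gives $f+\widetilde G\ge c$ on $X$. Choosing $\widetilde G=\sum_i\mu_i(B_{a_i}-b_i)$ proves (i).

If $Z$ is invariant, put $(a,b):=\sum_i\mu_i(a_i,b_i)$. By Lemma 2.6, $(a,b)\in A_Z(\bar x)$ and
$$\nabla B_a(\bar x)=P_{\bar x}a=\sum_i\mu_iP_{\bar x}a_i=g.$$
So $\widetilde G=B_a-b$ satisfies (5), which proves (ii). □

## 3. Main Results

We begin with the formulas for the radius. They hold on every Hadamard manifold.

**Theorem 3.1.** *Suppose that $(\mathrm{RP}_0)$ is feasible.*

**(i)** *If $Z_1,\dots,Z_q$ are invariant, then*
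$$\rho=\min_{\lambda\in\Delta}\ \min_{(y,s)\in\operatorname{epi}h_\lambda^*}\phi_{Z_\lambda}(-y,-s).\tag{6}$$
*In particular, if all $Z_j$ equal one invariant set $Z$, then*
$$\rho=\min_{(y,s)\in E}\phi_Z(-y,-s).\tag{7}$$

**(ii)** *If all $Z_j$ equal one uncertainty set $Z$, invariant or not, then*
$$\rho=\min\Big\{\sum_{i=0}^n\phi_Z(a_i,b_i):\ \lambda\in\Delta,\ (a_i,b_i)\in V\times\mathbb R,\ \ h_\lambda+\sum_{i=0}^n(B_{a_i}-b_i)\ge0\text{ on }X\Big\}.\tag{8}$$

*Proof.* In both cases,
$$\sum_j\lambda_jw_{Z_j}=w_{Z_\lambda}\qquad\text{for all }\lambda\in\Delta.\tag{9}$$
In case (i), this follows from (4) and the additivity of support functions. In case (ii), $Z_\lambda=Z$.

We first bound $\rho$ from above. Suppose that $h_\lambda+\sum_i(B_{a_i}-b_i)\ge0$ on $X$ for finitely many pairs $(a_i,b_i)$. If $x$ is feasible for $(\mathrm{RP}_\alpha)$, then (9) and (1) give
$$\alpha\,w_{Z_\lambda}(x)\le-h_\lambda(x)\le\sum_i\big(B_{a_i}(x)-b_i\big)\le w_{Z_\lambda}(x)\sum_i\phi_{Z_\lambda}(a_i,b_i).$$
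Since $w_{Z_\lambda}(x)>0$, we get $\rho\le\sum_i\phi_{Z_\lambda}(a_i,b_i)$. In view of (2), $\rho$ is at most every value competing in (6) or (8). In particular, $\rho<\infty$.

It remains to show that the value $\rho$ is attained. We have
$$\max_{j\in J}\{h_j(x)+\rho\,w_{Z_j}(x)\}\ge0\qquad\text{for all }x\in X,$$
since otherwise $x$ would be feasible for some $\alpha>\rho$. By Lemma 2.4 and (9), there is $\lambda\in\Delta$ with
$$h_\lambda+\rho\,w_{Z_\lambda}\ge0\quad\text{on }X.$$
If $\rho=0$, zero perturbations attain the value $0$ in (6) and (8). If $\rho>0$, apply Lemma 2.7 to $h_\lambda$ and $\rho Z_\lambda$.

In case (i), we obtain $(a,b)\in\rho Z_\lambda$ with $h_\lambda+B_a-b\ge0$ on $X$. By (2), the point $(y,s)=(-a,-b)$ competes in (6), and its value is at most $\rho$.

In case (ii), we obtain points $(a_i,b_i)\in\rho Z$ and weights $\mu_i$. The pairs $(\mu_ia_i,\mu_ib_i)$ compete in (8), and their value is at most $\rho$. □

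Formula (7) shows that one perturbation, applied to every constraint, accounts for the loss of robust feasibility.

**Corollary 3.2.** *Suppose that $(\mathrm{RP}_0)$ is feasible and that all $Z_j$ equal one invariant set $Z$. Then $\rho$ is the distance to infeasibility:*
$$\rho=\inf\Big\{\max_{j\in J}\phi_Z(a_j,b_j):\ \text{the system }h_j+B_{a_j}-b_j\le0,\ j\in J,\text{ has no solution in }X\Big\}.$$
*The infimum is unchanged if all $(a_j,b_j)$ are required to coincide. Furthermore,*
$$\rho>0\iff0\notin E\iff\text{some }x\in X\text{ satisfies }h_j(x)<0\text{ for all }j\in J.$$

*Proof.* If $\max_j\phi_Z(a_j,b_j)<\rho$, the perturbed system is solvable by Definition 2.1. Let $(-a,-b)$ attain (7). By (2), the common perturbation $(a,b-\varepsilon)$ makes the system infeasible for each $\varepsilon>0$, and $\phi_Z(a,b-\varepsilon)\to\rho$ as $\varepsilon\to0$. This proves the first two assertions.

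By (7), $\rho=0$ if and only if $0\in E$, that is, $h_\lambda\ge0$ on $X$ for some $\lambda\in\Delta$. By Lemma 2.4, this is equivalent to $\max_jh_j\ge0$ on $X$. □

**Remark 3.3.** **(i)** Let $X=M=\mathbb R^n$. The closed set $E$ contains $\operatorname{conv}\bigcup_j\operatorname{epi}h_j^*$, which is the epigraphical set of [5]. It is contained in $\operatorname{epi}(\max_jh_j)^*$, which is the closure of that set. Since $\phi_Z$ is continuous and every $Z$ is invariant, (7) gives [5, Theorem 3.1], and hence the formula of [4].

**(ii)** Corollary 3.2 contains the positivity criteria [5, Theorem 3.5 and Corollary 3.7]. For the distance to infeasibility of convex systems in Banach spaces, see Ioffe [21].

The first example below is a class of programs covered by Theorem 3.1 but not by the Euclidean formulas. The second shows why $E$ is defined as a union and not as a convex hull.

**Example 3.4.** **(a)** Let $M$ be the real positive definite $r\times r$ matrices with the affine-invariant metric, and let $o=I$. Then $V$ consists of the symmetric matrices, and $H$ acts by orthogonal conjugations. Write $a=\sum_i\alpha_iu_iu_i^\top$ with orthonormal $u_i$ and $\alpha_1\ge\dots\ge\alpha_r$. With $\alpha_{r+1}:=0$ and $U_k:=(u_1,\dots,u_k)$, one has (see [18, Chapter II.10])
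$$B_a(x)=\sum_{k=1}^r(\alpha_k-\alpha_{k+1})\log\det(U_k^\top xU_k).$$
Formula (6) applies, for instance, to $Z_j=\{a:\|a\|_{p_j}\le1\}\times[-1,1]$ with arbitrary Schatten norms, and to constraints of the form
$$\sum_ic_i\log\det(C_i^\top xC_i)-\log\det x-c\le0,$$
where $c_i\ge0$ and each $C_i$ has full column rank. These functions are in general not convex in the entries of $x$.

**(b)** Let $X=M$ be the hyperbolic plane of curvature $-1$. For unit vectors $a,e$,
$$B_a(\exp te)=\log(\cosh t+\langle a,e\rangle\sinh t).$$
Fix a unit vector $a$, take the single constraint $h=B_a+\log2$, and let $Z$ be the unit ball. If $\|y\|\ne1$ or $y=-a$, then $B_a+B_{-y}$ is unbounded below along the ray from $o$ in direction $-a$ or $y$. Otherwise, by symmetry and convexity, it suffices to minimize along the geodesic through $o$ that bisects $a$ and $-y$. The minimum is $\log\frac{1+\langle a,y\rangle}{2}$. Hence
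$$E=\{(y,s):\|y\|=1,\ y\ne-a,\ s\ge-\log(1+\langle a,y\rangle)\}.$$
Formula (7) gives $\rho=1$, attained at $(a,0)$. On the other hand, $E$ contains $(\pm e,0)$ for a unit vector $e\perp a$. Replacing $E$ by its convex hull would therefore give the wrong value $0$.

We now turn to the necessity of invariance. Call an uncertainty set $Z$ *exact* if $\rho=\theta(Z)$ for every program of Section 2 in which $(\mathrm{RP}_0)$ is feasible and all $Z_j$ equal $Z$. For $\tau>0$, put
$$Z^\tau:=\{(a,\tau b):(a,b)\in Z\}.$$
We consider manifolds satisfying the following condition, which covers both parts of Example 3.4.

**(A)** $M$ is a finite Riemannian product. Each factor is a Euclidean space, a symmetric space of noncompact type, or a Hadamard manifold of dimension at least two whose curvature is bounded above by a negative constant.

**Lemma 3.5.** *Assume (A), and put $\ell(a,v):=\lim_{\tau\to\infty}\tau^{-1}B_a(\exp\tau v)$. For each $v\in V$, the set of $a$ with $\ell(a,v)=m(a,v)$ is dense in $V$.*

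*Proof.* The quotient is nondecreasing in $\tau$, so $\ell(\cdot,v)$ is lower semicontinuous. By (3), $\langle a,v\rangle\le\ell(a,v)\le m(a,v)$. On a product, $H$ is the product of the holonomy groups, and (B2) shows that $B_a$ is the sum of the Busemann functions of the components of $a$. It therefore suffices to treat one factor, with $v\ne0$. The Euclidean case is immediate.

Suppose that the curvature has a negative upper bound, and let $a\notin-\mathbb R_+v$. Comparison with a hyperbolic plane gives
$$d(\exp\tau v,\exp(-ta))\ge\tau\|v\|+t\|a\|-C\qquad(t,\tau\ge0),$$
with $C$ independent of $t$ and $\tau$. Thus $\ell(a,v)\ge\|a\|\|v\|\ge m(a,v)$ on a dense set.

Finally, let $M=G/K$ be symmetric of noncompact type, where $G$ is the identity component of the isometry group and $K$ is the stabilizer of $o$. We use the following standard facts [16, Chapter 2], [22, Chapter IX]. The group $H$ is contained in $K$ acting on $V$. Stabilizers of points at infinity are parabolic subgroups, and $K$ is transitive on each $G$-orbit at infinity. By the Bruhat decomposition, every parabolic subgroup has a dense orbit in each such $G$-orbit.

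Fix $a\ne0$. Sending $a'$ to the endpoint of the ray $\exp(-ta')$ identifies $Ka$ with a $G$-orbit at infinity. Let $O\subset Ka$ be a dense orbit of the stabilizer of the endpoint of the ray $\exp(\tau v)$. An element of this stabilizer moves that ray by a bounded distance, and it permutes Busemann functions, up to additive constants, according to its action on their endpoints. So $\ell(\cdot,v)$ has a constant value $c$ on $O$. Lower semicontinuity gives
$$c\ge\ell(ka,v)\ge\langle ka,v\rangle\qquad\text{for all }k\in K.$$
Hence $\ell(a',v)=c\ge m(a',v)$ for all $a'\in O$. Since $a\in\operatorname{cl}O$, the proof is complete. □

**Theorem 3.6.** *Assume (A), and let $Z$ be an uncertainty set.*

**(i)** *$Z^\tau$ is exact for every $\tau>0$ if and only if $Z$ is invariant.*

**(ii)** *If $Z$ is exact, its projection onto $V$ is $H$-invariant. In particular, an uncertainty set $D\times[-\beta,\beta]$ is exact if and only if $D$ is $H$-invariant.*

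*Proof.* If $Z$ is invariant, then so is each $Z^\tau$. The sufficiency statements thus follow from Theorem 3.1. We prove necessity in three steps.

*Step 1. If an uncertainty set $Y$ is exact and $w_Y-B_a$ attains its minimum on $M$, then the minimum equals $-b$ for some $b$ with $(a,b)\in Y$.*

Let $\bar x$ be a minimizer. By (B2), choose $a'$ with $\nabla B_{a'}(\bar x)=-\nabla B_a(\bar x)$. Put
$$h:=B_{a'}-B_{a'}(\bar x)-w_Y(\bar x).$$
Both $h+B_a$ and $w_Y-B_a$ are minimized at $\bar x$. Hence $h+w_Y\ge0$, with equality at $\bar x$. The program with $X=M$, the single constraint $h$ and uncertainty set $Y$ is therefore nominally feasible and has $\rho=1$.

Exactness and (2) give $(a'',b)\in Y$ with $h+B_{a''}-b\ge0$ on $M$. At $\bar x$, this function is at most $h(\bar x)+w_Y(\bar x)=0$. So its value and its gradient vanish there. The gradient condition and (B2) give $a''=a$. The value condition then gives $w_Y(\bar x)-B_a(\bar x)=-b$.

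*Step 2. The behavior of $w_{Z^\tau}$ for large $\tau$.*

Let $W:=\operatorname{cl}\operatorname{conv}\{(ka,b):(a,b)\in Z,\ k\in H\}$, and put
$$\sigma(v):=\max_{(a,b)\in W}\{\langle a,v\rangle-b\}=\max_{(a,b)\in Z}\{m(a,v)-b\},$$
$$u_\tau(v):=\tau^{-1}w_{Z^\tau}(\exp\tau v)=\max_{(a,b)\in Z}\{\tau^{-1}B_a(\exp\tau v)-b\}.$$
As $\tau\to\infty$, $u_\tau(v)$ increases to $\sup_{(a,b)\in Z}\{\ell(a,v)-b\}$. This supremum equals $\sigma(v)$ by Lemma 3.5, because $m$ is continuous and $Z=\operatorname{cl}\operatorname{int}Z$. By Dini's theorem, the convergence is uniform on compact sets. Note also that $u_\tau(0)=\sigma(0)$.

*Step 3. Conclusion.*

Let $(a,b)\in\operatorname{int}W$ and $0<\delta<1$. Since $W$ is preserved by the action of $H$ on its first component, there is $\varepsilon>0$ with
$$\sigma(v)\ge m(a,v)+\varepsilon\|v\|-b\qquad\text{for all }v\in V.$$
Choose $R>0$ with $\varepsilon R-b\ge\sigma(0)+2$. Then choose $\tau$ such that $u_\tau(v)\ge\sigma(v)-\delta$ for $\|v\|\le R$.

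Put $\psi:=u_\tau-m(a,\cdot)$. Then $\psi(v)\ge-b-\delta$ for $\|v\|\le R$, and $\psi(v)\ge\psi(0)+1$ for $\|v\|=R$. Along each ray from $0$, $u_\tau$ is convex and $m(a,\cdot)$ is linear. Hence $\psi(v)\ge\psi(0)+\|v\|/R$ for $\|v\|\ge R$. So $\psi$ is coercive, and $\psi\ge-b-\delta$ everywhere. By (3),
$$(w_{Z^\tau}-B_a)(\exp\tau v)\ge\tau\psi(v).$$
Thus $w_{Z^\tau}-B_a$ is coercive, and its minimum is at least $-\tau(b+\delta)$.

Suppose that all $Z^\tau$ are exact. By Step 1, this minimum equals $-\tau b'$ with $(a,b')\in Z$. Hence $b'\le b+\delta$, that is, $(a,b+\delta)\in Z^\uparrow$. Letting $\delta\to0$ and taking closures gives $W\subset Z^\uparrow$, which proves (i).

Suppose only that $Z$ is exact. Since $w_Z-w_{Z^\tau}$ is bounded, $w_Z-B_a$ is also coercive. By Step 1, $a$ lies in the projection of $Z$. Taking closures, we see that $Z$ and $W$ have the same projection onto $V$. The projection of $W$ is $H$-invariant, which proves (ii). □

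We do not claim this characterization without (A). The following obstruction, however, is present on every non-flat Hadamard manifold. Its starting point is the scarcity of affine functions on such manifolds; compare [23].

**Theorem 3.7.** *Let $M$ be a non-flat Hadamard manifold and let $X=M$. There are a strictly feasible convex constraint $h$ and centered ellipsoids $Z_\varepsilon$, $0<\varepsilon\le1$, whose radii of robust feasibility $\rho_\varepsilon$ are positive and satisfy*
$$\theta(Z_\varepsilon)/\rho_\varepsilon\to\infty\qquad\text{as }\varepsilon\to0.$$
*Consequently, all uncertainty sets on a Hadamard manifold are exact if and only if the manifold is flat.*

*Proof.* By (3), $B_a+B_{-a}\ge0$ for each $a$. If this sum vanished identically for every $a$, each $B_a$ would have zero Hessian. The fields $\nabla B_a$ would then supply a parallel frame, and $M$ would be flat. So we may fix a unit vector $a$ with $B_a+B_{-a}\not\equiv0$. Put
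$$K_\pm:=\{B_{\pm a}\le0\},\qquad L:=K_+\cap K_-,\qquad S:=\{B_a=0\}.$$
Both Busemann functions vanish on $L$, so $o\in L\subset S$. Their sum is minimal on $L$, so $\nabla B_{-a}=-\nabla B_a$ there.

We claim that $K:=K_+\cup K_-$ is not convex. Suppose that it is. At a boundary point $y$ of a closed convex set, the vectors $\exp_y^{-1}z$, with $z$ in the set, lie in a closed half-space of $T_yM$. If $y\in L$, however, then $\exp_y(t\xi)\in K$ for small $t>0$ whenever $\langle\xi,\nabla B_a(y)\rangle\ne0$, and such $\xi$ are dense. Thus $L\subset\operatorname{int}K$.

Each $z\in S\cap\operatorname{int}K$ is a limit of points of $K$ at which $B_a>0$. These points lie in $K_-$, so $z\in L$. Hence $L=S\cap\operatorname{int}K$ is open and closed in $S$. The flow of $\nabla B_a$ retracts $M$ onto $S$, so $S$ is connected and $L=S$.

Every point of $M$ lies on a geodesic $\gamma(t)=\exp_y(t\nabla B_a(y))$ with $y\in S=L$. By (B2), $\gamma$ is an integral curve of both $\nabla B_a$ and $-\nabla B_{-a}$. So $B_a(\gamma(t))=t=-B_{-a}(\gamma(t))$. This contradicts the choice of $a$ and proves the claim.

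Since $K_+$ and $K_-$ are convex, there are $p_\pm\in K_\pm$ whose connecting segment $C$ is not contained in $K$. This segment misses $L$, since a point of $C\cap L$ would divide it into a segment in $K_+$ and a segment in $K_-$. Choose $0<\delta<d(C,L)$ and put
$$h:=d(\cdot,C)-\delta.$$
This function is convex and is negative on $C$. The compact set $\{h\le0\}$ misses $L$, so $\max\{B_a,B_{-a}\}\ge c$ on it for some $c>0$.

Let $Z_\varepsilon$ be the centered ellipsoid with one semi-axis $(a,0)$ and all other semi-axes of length $\varepsilon$. Then $w_{Z_\varepsilon}\ge\max\{B_a,B_{-a}\}$. If $x$ is feasible at level $\alpha$, then $\alpha c\le-h(x)\le\delta$. Together with strict feasibility, this gives $0<\rho_\varepsilon\le\delta/c$.

Suppose that $\theta(Z_\varepsilon)$ stays bounded along a sequence $\varepsilon\to0$. By (2), there are $(a_\varepsilon,b_\varepsilon)\in\theta(Z_\varepsilon)Z_\varepsilon$ with $h+B_{a_\varepsilon}-b_\varepsilon\ge0$ on $M$. A subsequence converges to $(ta,0)$ for some $t\in\mathbb R$, and so $h+B_{ta}\ge0$ on $M$. But this function is at most $-\delta$ at $p_+$ if $t\ge0$, and at $p_-$ if $t<0$. This contradiction shows that $\theta(Z_\varepsilon)\to\infty$.

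Finally, a flat Hadamard manifold has trivial holonomy, so all its uncertainty sets are exact by Theorem 3.1. □
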